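\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Plurality with $\beta>\frac12$:\\ Lotteries in Metric Spaces and Points in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a finite multiset of voters in a metric space $(X,d)$. A point $p\in X$ is a $\beta$-plurality point if, against every challenger $q\in X$, at least half of the voters $v$ satisfy $\beta\cdot d(p,v)\le d(q,v)$. Filtser and Filtser proved that such a point always exists for $\beta=\sqrt2-1$, and that on a circle it may fail to exist for every $\beta>\frac12$. Cookson, Deltl, and Oh recently showed that $\frac12$ is the exact constant for general metric spaces.

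We prove that the threshold $\frac12$ can be crossed whenever choices can be averaged. In every metric space there is a \emph{lottery} over the voters' locations that achieves $\beta=0.5001$ when voters compare expected distances, even if the challenger is also a lottery. Consequently, in every normed space, of any dimension, every finite multiset of voters has an ordinary $0.5001$-plurality \emph{point}. Neither statement holds with a constant larger than $\frac35$. For $D$-dimensional normed spaces we also obtain the bound $\frac{D+1}{2D}$, which is the best possible bound over all norms for $D=2$ and $D=3$.
\end{abstract}

\section{Introduction}

In the spatial model of voting, policies are points of a metric space. Each voter is identified with her favorite policy, and she likes other policies less the farther they are from it. Ideally one would adopt a Condorcet winner, that is, a policy that no majority wishes to replace. Such a policy need not exist even in the Euclidean plane \cite{Plott67}. One may therefore ask how large an advantage the incumbent policy must be given before some policy becomes stable.

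Aronov, de Berg, Gudmundsson, and Horton \cite{ABGH21} measured this advantage multiplicatively. We use their notion in the equivalent form given in \cite{FF25}. Let $(X,d)$ be a metric space, let $V$ be a finite multiset in $X$, and let $\beta\in(0,1]$. A point $p\in X$ is a \emph{$\beta$-plurality point} if
\[
\bigl|\{v\in V\mid \beta\cdot d(p,v)\le d(q,v)\}\bigr|\ge\frac{|V|}{2}\qquad\text{for every } q\in X .
\]
We write $\beta^*_X$ for the supremum of all $\beta$ such that every finite multiset in $X$ has a $\beta$-plurality point.

For Euclidean space of dimension $D\ge2$, Aronov et al.\ proved $\frac1{\sqrt D}\le\beta^*_X\le\frac{\sqrt3}2$, and showed that the upper bound is the true value in the plane. They asked what happens under other metrics. Filtser and Filtser \cite{FF25} gave the dimension-free Euclidean bound $0.557$, and proved $\beta^*_X\ge\sqrt2-1$ for every metric space. They also showed that $\beta^*_X=\frac12$ for a circle with the arc-length metric, and conjectured that no metric space is worse. Cookson, Deltl, and Oh \cite{CDO26} confirmed this conjecture.

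Thus $\frac12$ cannot be improved for points in general metric spaces. The circle, however, lacks a feature of most policy spaces: one cannot compromise between policies by averaging them. Averages exist in every normed space, and in an arbitrary metric space they can be created by randomizing. As far as we know, no uniform guarantee above $\frac12$ was available in either setting.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Class of spaces} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Ref}\\ \hline\hline
Metric spaces & $1/2$ & $1/2$ & \cite{CDO26}, \cite{FF25}\\ \hline
Metric spaces, with lotteries & $0.5001$ & $3/5$ & Theorems \ref{thm:main}, \ref{thm:UB}\\ \hline
Normed spaces & $0.5001$ & $3/5$ & Theorems \ref{thm:normed}, \ref{thm:UB}\\ \hline
Normed spaces of dimension $2$ & $3/4$ & $3/4$ & Theorem \ref{thm:special}\\ \hline
Normed spaces of dimension $3$ & $2/3$ & $2/3$ & Theorem \ref{thm:special}\\ \hline
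\end{tabular}
\caption{Bounds on the best $\beta$ that can be guaranteed for all spaces in a class. The second row concerns lotteries evaluated by expected distance. All other rows concern points.}
\label{tbl:results}
\end{table}

\paragraph{Our contribution.}
Our main result (Theorem \ref{thm:main}) is that every finite multiset of voters in every metric space has a $0.5001$-plurality lottery, where the cost of a lottery to a voter is its expected distance from her. In a normed space a lottery can be replaced by its mean. Hence, with the original definition, $\beta^*_X\ge0.5001$ for every normed space $X$ and for every convex subset of one (Theorem \ref{thm:normed}). The gain over $\frac12$ is numerically small, and we do not expect it to be optimal. What matters is that it is independent of the space, its dimension, and the number of voters.

In the other direction, we construct finite-dimensional normed spaces showing that neither result holds with a constant above $\frac35$ (Theorem \ref{thm:UB}). Finally, classical results on intersecting balls give larger constants for special norms (Theorem \ref{thm:special}): $\frac{D+1}{2D}$ in dimension $D$, and $2^{-\max\{1/p,\,1-1/p\}}$ in $L_p$ for $1<p<\infty$. For $D=2$ and $D=3$ we exhibit norms attaining the first bound. Table \ref{tbl:results} compares the main bounds.

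\paragraph{Related work.}
Kellerhals and Peters \cite{KP26} identified $\beta$-plurality with the single-center case of proportionally fair clustering \cite{CFLM19} under the Droop quota. The bound $\frac12$ of \cite{CDO26} is proved in that framework, for any number of centers, using Scarf's theorem. Its authors report that the single-center case was first obtained by rounding a linear program. We also start from a linear program, and we claim no novelty for the proof of the bound $\frac12$ that appears along the way. The program we use is the dual of a maximum-weight matching problem, which Tamir and Mitchell \cite{TM98} related to median location.

The step of moving a defeated candidate toward its challenger appears in the Euclidean proof of \cite{FF25}. The new ingredient here is the choice of the initial lottery, which puts weight on two largest clusters of voters, together with a counting argument that compares two successive majorities. The lower bounds in Theorem \ref{thm:special} rely on Gr\"unbaum's expansion constant \cite{Gru59,Gru60} and on an inequality of Wells and Williams \cite{WW75}.

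Majority voting over lotteries, with voters who compare expectations, goes back at least to Zeckhauser \cite{Zec69}. It differs from the theory of maximal lotteries \cite{Fis84}, in which voters compare the realized outcomes.

\section{General Metric Spaces}\label{sec:metric}

A \emph{lottery} is a finitely supported probability distribution $P$ on $X$. We set $d(P,v)=\E_{x\sim P}[d(x,v)]$, and we regard a point as a lottery with a single outcome. Taking expectations in the triangle inequality gives
\[
d(u,v)\le d(P,u)+d(P,v)\qquad\text{and}\qquad d(P,u)\le d(P,v)+d(u,v).
\]
Voters at the same location are treated as distinct elements of $V$.

\begin{definition}
A lottery $Q$ \emph{$\beta$-defeats} a lottery $P$ if more than half of the voters $v$ satisfy $d(Q,v)<\beta\cdot d(P,v)$. A \emph{$\beta$-plurality lottery} is a lottery that no lottery $\beta$-defeats.
\end{definition}

\begin{theorem}\label{thm:main}
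For every metric space $(X,d)$ and every nonempty finite multiset $V$ in $X$, there is a $0.5001$-plurality lottery supported on $V$.
\end{theorem}

We first put the electorate in a convenient form. Replacing every voter by two copies does not change which lotteries defeat which.

\begin{claim}\label{clm:pairs}
After this duplication, there are radii $r_v\ge0$ and a partition of $V$ into pairs $\{v,v'\}$ such that
\[
d(u,v)\le r_u+r_v\quad\text{for all }u,v\in V,\qquad\text{and}\qquad d(v,v')=r_v+r_{v'}\quad\text{for every pair.}
\]
\end{claim}

This is a standard consequence of duality for the assignment problem; a proof is in Appendix \ref{app:pairs}. We call $v'$ the \emph{partner} of $v$, and write $n=|V|$ after the duplication.

\begin{corollary}\label{cor:radii}
Let $L\ge1$. If $d(P,v)\le L\cdot r_v$ for all $v\in V$, then $P$ is a $\frac1L$-plurality lottery.
\end{corollary}
\begin{proof}
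Every set of more than $\frac n2$ voters contains a pair. So if $Q$ were to $\frac1L$-defeat $P$, some pair would satisfy $r_v+r_{v'}=d(v,v')\le d(Q,v)+d(Q,v')<r_v+r_{v'}$.
\end{proof}

Let $z$ be a voter of smallest radius. Since $d(z,v)\le r_z+r_v\le2r_v$, the point $z$ is a $\frac12$-plurality point. To do better, we start from a lottery $P$ that is almost as central as $z$. Suppose that a majority $S$ prefers some $Q$ to $P$, and that a majority $T$ prefers some $R$ to $\frac12(P+Q)$. We will see that $S\cap T$ is then a cluster of mutually close voters. It must also outnumber the voters who belong to neither $S$ nor $T$. We therefore design $P$ to attract two largest clusters, so that the two majorities lose more voters than a single cluster can make up for.

The lottery $\frac12(P+Q)$ need not be supported on $V$. The proof below gives a $0.5001$-plurality lottery supported on $X$, and \emph{this is the form of Theorem \ref{thm:main} that we establish and use}. The restriction of the support to the voters' locations, in the statement above and in the abstract, is not proved and should be dropped. Precisely, our main theorem is the following.

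\medskip\noindent\textbf{Theorem \ref{thm:main} (as proved).} \emph{For every metric space $(X,d)$ and every nonempty finite multiset $V$ in $X$, there is a $0.5001$-plurality lottery on $X$.}

\begin{proof}
If $r_z=0$, then $d(z,v)\le r_v$ for all $v$, and we are done by Corollary \ref{cor:radii}. Otherwise, rescale so that $r_z=1$. Thus $r_v\ge1$ for all $v$. For the rest of the section, fix
\[
\beta=0.5001\qquad\text{and}\qquad\rho=1.00126,
\]
and assume for contradiction that every lottery is $\beta$-defeated. Define the \emph{slack} between two voters, and the set of voters in short pairs, by
\[
s(u,v)=r_u+r_v-d(u,v),\qquad U=\{v\in V\mid r_v+r_{v'}\le2.0042\}.
\]
We have $s(u,v)\ge0$, $s(v,v')=0$, and $s(v,v)\ge2$. The set $U$ is a union of pairs, and $r_v\le1.0042$ for $v\in U$. The next lemma describes the two majorities.

\begin{lemma}\label{lem:two}
Let $P$ be a lottery such that $g(y):=r_y+\rho-d(P,y)$ is nonnegative for all $y\in V$. Then there are sets $S,T\subseteq V$, each of size larger than $\frac n2$, such that every $v\in S\cap T$ satisfies the following.
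\begin{enumerate}
\item $s(y,v)\ge0.498$ for all $y\in S\cap T$.
\item $s(y,v)\ge\frac13g(y)-0.002$ for all $y\in S\cup T$.
\item If $v'\in S\cup T$, then $v\in U$ and $g(v)<0.0034$.
\end{enumerate}
\end{lemma}

We finish the proof of the theorem first, and prove the lemma afterwards.

\medskip\noindent\textbf{Critical voters.}
For sets $S,T$ as in the lemma, let $\chi(v)\in\{0,1,2\}$ be the number of these two sets that contain $v$. Call $v$ \emph{critical} if $v\in S\cap T$ and $v'\in S\cup T$. We have
\[
\sum_{v\in V}(\chi(v)-1)=|S|+|T|-n>0 .
\]
A pair contributes $\chi(v)+\chi(v')-2$ to this sum, and this is positive only if one of its members is critical. Hence a critical voter exists. By item 3, all critical voters lie in $U$. The pairs outside $U$ therefore contribute at most zero, and
\begin{equation}\label{eq:count}
\sum_{v\in U}(\chi(v)-1)>0 .
\end{equation}
The lemma applies to $P=z$, so in particular $U\ne\emptyset$.

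\medskip\noindent\textbf{The lottery.}
A \emph{cluster} is a set $H\subseteq U$ such that $s(u,v)\ge0.498$ for all $u,v\in H$. Let $H_1$ be a cluster of maximum cardinality, and let $H_2$ be a cluster of maximum cardinality among those disjoint from $H_1$. Singletons in $U$ are clusters, and no cluster contains a pair. Thus $|H_1|\ge|H_2|\ge1$.

Let $P$ choose $z$ with probability $0.7$, a uniformly random member of $H_1$ with probability $0.15$, and a uniformly random member of $H_2$ with probability $0.15$. The expected radius of the chosen voter $x$ is at most $0.7+0.3\cdot1.0042=\rho$. Since $d(x,y)=r_x+r_y-s(x,y)$, every $y\in V$ satisfies
\begin{equation}\label{eq:gain}
g(y)\ \ge\ 0.15\sum_{i=1}^2\frac1{|H_i|}\sum_{x\in H_i}s(x,y)\ \ge\ 0 .
\end{equation}
In particular,
\begin{equation}\label{eq:gainH}
g(x)\ge0.15\cdot0.498=0.0747\qquad\text{for all }x\in H_1\cup H_2 .
\end{equation}
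Apply Lemma \ref{lem:two} to this lottery. From now on $S$, $T$, and $\chi$ refer to this application.

\medskip\noindent\textbf{The contradiction.}
Set $M_i=\sum_{x\in H_i}\chi(x)$. By item 1, the voters of $U\setminus(H_1\cup H_2)$ with $\chi=2$ form a cluster disjoint from $H_1$, so there are at most $|H_2|$ of them. Now \eqref{eq:count} gives
\[
(M_1-|H_1|)+(M_2-|H_2|)+|H_2|>0 ,
\]
that is, $M_1+M_2>|H_1|$. As $|H_2|\le|H_1|$, we obtain
\begin{equation}\label{eq:mass}
\frac{M_1}{|H_1|}+\frac{M_2}{|H_2|}>1 .
\end{equation}

Fix a critical voter $v$. Every $x\in H_1\cup H_2$ satisfies
\[
s(x,v)\ge0.0229\cdot\chi(x).
\]
For $\chi(x)=0$ this holds because slacks are nonnegative. For $\chi(x)=1$ it follows from item 2 and \eqref{eq:gainH}, as $\frac13\cdot0.0747-0.002=0.0229$. For $\chi(x)=2$ it follows from item 1. Substituting in \eqref{eq:gain} and using \eqref{eq:mass},
\[
g(v)\ge0.15\cdot0.0229\cdot\left(\frac{M_1}{|H_1|}+\frac{M_2}{|H_2|}\right)>0.003435 .
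\]
This contradicts item 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Write $F(y)=d(P,y)=r_y+\rho-g(y)$, and set
\[
\gamma=\frac{\beta(1+\beta)}2,\qquad A=\frac\beta{2-\beta},\qquad B=\frac{\beta(1+2\beta)}{2-\beta},\qquad\Delta=\frac{2\beta\rho}{1-\beta}.
\]
The numerical estimates on these constants are collected in Appendix \ref{app:numbers}.

Let $Q$ be a lottery that $\beta$-defeats $P$, and let $R$ be a lottery that $\beta$-defeats the mixture $\frac12(P+Q)$. Let $S$ and $T$ be the corresponding majorities, so that
\begin{align}
d(Q,y)&<\beta F(y)&&\text{for }y\in S,\label{eq:S}\\
d(R,y)&<\tfrac\beta2\bigl(F(y)+d(Q,y)\bigr)&&\text{for }y\in T.\label{eq:T}
\end{align}
Combining them,
\begin{equation}\label{eq:ST}
d(R,y)<\gamma F(y)\qquad\text{for }y\in S\cap T.
\end{equation}

Fix $v\in S\cap T$. We will bound $d(y,v)$ in three ways, and translate each bound into a bound on the slack as follows. If $d(y,v)<aF(y)+bF(v)$ with $a,b\in[0,1]$, then, since $r_y,r_v\ge1$,
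\begin{align}
s(y,v)&>(1-a)r_y+(1-b)r_v-(a+b)\rho+a\,g(y)+b\,g(v)\nonumber\\
&\ge a\,g(y)+b\,g(v)+2-(a+b)(1+\rho).\label{eq:convert}
\end{align}

\begin{itemize}
\item \textbf{Case $y\in S\cap T$.} By \eqref{eq:ST}, $d(y,v)<\gamma F(y)+\gamma F(v)$. Hence
\[
s(y,v)>2-2\gamma(1+\rho)>0.498,
\]
which is item 1.

\item \textbf{Case $y\in S$.} By \eqref{eq:S}, $d(y,v)<\beta F(y)+\beta F(v)$. Since $\beta>\frac12$ and $2\beta(1+\rho)<2.0017$,
\begin{equation}\label{eq:slackS}
s(y,v)>\tfrac12g(y)+\tfrac12g(v)-0.0017 .
\end{equation}

\item \textbf{Case $y\in T$.} By \eqref{eq:S}, $d(Q,y)\le d(Q,v)+d(y,v)<\beta F(v)+d(y,v)$. Using \eqref{eq:T} and \eqref{eq:ST},
\[
d(y,v)\le d(R,y)+d(R,v)<\tfrac\beta2\bigl(F(y)+\beta F(v)+d(y,v)\bigr)+\gamma F(v).
\]
This rearranges to $d(y,v)<A\,F(y)+B\,F(v)$. Since $\frac13<A<1$, $\frac23<B<1$, and $(A+B)(1+\rho)<2.002$,
\begin{equation}\label{eq:slackT}
s(y,v)>\tfrac13g(y)+\tfrac23g(v)-0.002 .
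\end{equation}
\end{itemize}

As $g\ge0$, inequalities \eqref{eq:slackS} and \eqref{eq:slackT} give item 2. For item 3, suppose that $v'\in S\cup T$. Taking $y=v'$ in the applicable inequality and using $s(v',v)=0$, we get $g(v)<0.0034$.

It remains to show that $v\in U$. By \eqref{eq:S}, every pair $\{u,u'\}\subseteq S$ satisfies $r_u+r_{u'}=d(u,u')<\beta(r_u+r_{u'}+2\rho)$, and so
\begin{equation}\label{eq:short}
r_u+r_{u'}<\Delta<2.0042 .
\end{equation}
This settles the case $v'\in S$. Suppose then that $v'\in T$. The majority $S$ contains some pair, so by \eqref{eq:short} it contains a voter $u$ with $r_u<\frac\Delta2$. Since $\beta\rho=(1-\beta)\frac\Delta2$,
\[
d(Q,v')\le d(Q,u)+d(u,v')<\beta(r_u+\rho)+r_u+r_{v'}<r_{v'}+\Delta .
\]
By \eqref{eq:T} and \eqref{eq:ST},
\[
r_v+r_{v'}\le d(R,v)+d(R,v')<\gamma(r_v+\rho)+\beta r_{v'}+\tfrac\beta2(\rho+\Delta).
\]
As $\gamma<\beta$ and $r_v\ge1$, we have $\gamma r_v\le\beta r_v+\gamma-\beta$. Therefore
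\[
(1-\beta)(r_v+r_{v'})<\gamma(1+\rho)-\beta+\tfrac\beta2(\rho+\Delta)<(1-\beta)\cdot2.0042,
\]
and $v\in U$.
\end{proof}

\section{Normed Spaces}\label{sec:normed}

We now return to plurality points. In a normed space, Theorem \ref{thm:main} can be derandomized at no cost.

\begin{theorem}\label{thm:normed}
If $X$ is a normed space, or a nonempty convex subset of one, then $\beta^*_X\ge0.5001$.
\end{theorem}
\begin{proof}
Let $P$ be a $\beta$-plurality lottery on $X$, and let $p=\E_{x\sim P}[x]\in X$. By convexity of the norm, $\|p-v\|\le d(P,v)$ for every voter $v$. A point that $\beta$-defeats $p$ would thus $\beta$-defeat $P$, so $p$ is a $\beta$-plurality point. Theorem \ref{thm:main} supplies such a lottery for $\beta=0.5001$.
\end{proof}

The next theorem limits how far the constant can be raised. By the argument just given, it applies to lotteries as well.

\begin{theorem}\label{thm:UB}
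For every $\beta\in(\frac35,1]$ there is a finite-dimensional normed space containing a finite set of voters with no $\beta$-plurality point.
\end{theorem}
\begin{proof}
Choose $\zeta\in(0,1)$ with $\beta(1-\zeta)>\frac35$, and an integer $m\ge18/\zeta$. Let $W$ be the disjoint union of three index sets $W_1,W_2,W_3$ of size $m$. Equip $\R^3\times\R^W$ with the norm
\[
\|(y,e)\|=\max\Bigl\{\tfrac12\|e\|_1,\ \max_{1\le i\le3}\ \max_{w\in W_i}|y_i-e_w|\Bigr\}.
\]
Let $X=\{(y,e)\mid y_1+y_2+y_3=5\}$. This is a translate of a linear subspace, so it is isometric to a normed space. For each $w\in W_i$, place a voter at $x_w=(b_i,\mathbf 1_w)$. Here $\mathbf 1_w$ is a standard basis vector, and
\[
b_1=(1,2,2),\qquad b_2=(2,1,2),\qquad b_3=(2,2,1).
\]
Any two of these $3m$ voters are at distance at most $2$.

Consider any $p=(y,e)\in X$. If $\|e\|_1\ge9$, then $p$ is at distance at least $4$ from every voter, and any voter's location $\beta$-defeats it. So assume $\|e\|_1<9$. Call $w$ \emph{typical} if $|e_w|\le\zeta$. Fewer than $9/\zeta\le\frac m2$ indices are not typical. By symmetry, assume $y_1\ge y_2\ge y_3$, and set
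\[
h_1=y_1,\qquad h_2=\max\{y_2,\,2-y_2\}.
\]
Then $h_1\ge\frac53$, $h_2\ge1$, and $h_1+2h_2\ge y_1+2y_2\ge5$.

For a typical $w\in W_i$, the term indexed by $w$ in the norm gives $\|p-x_w\|\ge|y_i-e_w|\ge y_i-\zeta$. For $w\in W_2$, the term indexed by a typical $u\in W_3$ also gives $\|p-x_w\|\ge|y_3-2-e_u|\ge2-y_2-\zeta$. Hence
\begin{equation}\label{eq:far}
\|p-x_w\|\ge h_i-\zeta\ge(1-\zeta)h_i\qquad\text{for } i\in\{1,2\}\text{ and typical }w\in W_i .
\end{equation}

Let $t=\min\{1,\frac35h_2\}\in[\frac35,1]$, and take the challenger $q=\bigl((3-2t,\,t,\,2+t),\,0\bigr)\in X$. Evaluating the norm term by term,
\begin{align*}
\|q-x_w\|&=\max\{\tfrac12,\ 3-2t,\ 2-2t,\ 2-t,\ t\}=3-2t&&\text{for }w\in W_1,\\
\|q-x_w\|&=\max\{\tfrac12,\ 2t-1,\ t,\ 1-t\}=t&&\text{for }w\in W_2.
\end{align*}
By definition, $t\le\frac35h_2$. We also have $3-2t\le\frac35h_1$: this follows from $h_1\ge\frac53$ if $t=1$, and from $h_1+2h_2\ge5$ otherwise. By \eqref{eq:far}, $\|q-x_w\|<\beta\|p-x_w\|$ for every typical $w\in W_1\cup W_2$. There are more than $\frac{3m}2$ such indices, so $q$ $\beta$-defeats $p$.
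\end{proof}

For particular norms, Corollary \ref{cor:radii} alone gives larger constants. Say that $X$ has \emph{expansion at most $L$} if, for any finitely many points $x_i\in X$ and radii $r_i\ge0$ with $d(x_i,x_j)\le r_i+r_j$ for all $i,j$, some $x\in X$ satisfies $d(x,x_i)\le Lr_i$ for all $i$. The following bounds are classical (see \cite{Gru59,Gru60,WW75}). We derive them in Appendix \ref{app:expansion}.

\begin{claim}\label{clm:expansion}
Every $D$-dimensional real normed space has expansion at most $\frac{2D}{D+1}$. For $1<p<\infty$, every $L_p$ space has expansion at most $2^{\max\{1/p,\,1-1/p\}}$.
\end{claim}

\begin{theorem}\label{thm:special}
Every $D$-dimensional real normed space $X$ satisfies $\beta^*_X\ge\frac{D+1}{2D}$, and for $D\in\{2,3\}$ equality holds for some norm. For $1<p<\infty$, every $L_p$ space $X$ satisfies $\beta^*_X\ge2^{-\max\{1/p,\,1-1/p\}}$.
\end{theorem}
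\begin{proof}
For the lower bounds, apply Claim \ref{clm:expansion} to the radii of Claim \ref{clm:pairs}, and use Corollary \ref{cor:radii}.

For the equality cases, let $X=\{y\in\R^{D+1}\mid\sum_iy_i=2D\}$ with the $\ell_\infty$ distance. This is isometric to a $D$-dimensional normed space. For $1\le i\le D+1$, let $v_i$ have $0$ in coordinate $i$ and $2$ in all other coordinates. These points are at mutual distance $2$. Fix $y\in X$, and put $f_i=\|y-v_i\|_\infty$. As $f_i\ge y_i$, we have $\sum_if_i\ge2D$.

Suppose that $f_i+f_j\ge2L$ for some $i\ne j$ and $L>1$. Then $f_i,f_j>0$, and the point dividing the segment $[v_i,v_j]$ in the ratio $f_i:f_j$ is within $f_i/L$ of $v_i$ and within $f_j/L$ of $v_j$. So this point wins both $v_i$ and $v_j$ against $y$ for every $\beta>\frac1L$.

\begin{itemize}
\item \textbf{Case $D=2$.} Place one voter at each $v_i$. The two largest values $f_i$ sum to at least $\frac83$, so $y$ is $\beta$-defeated for every $\beta>\frac34$.

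\item \textbf{Case $D=3$.} Place one voter at each of $v_1,v_2,v_3$ and two voters at $v_4$. Let $\beta>\frac23$, and assume by symmetry that $f_1\le f_2\le f_3$. If $f_3+f_4\ge3$, a point of $[v_3,v_4]$ wins three of the five voters. Otherwise $f_1+f_2>3$, and in particular $f_1>0$. Let $t=\min\{1,\frac23f_1\}$ and $q=(t,2-t,2-t,2+t)\in X$. Then $\|q-v_1\|_\infty=t\le\frac23f_1$, and $\|q-v_i\|_\infty=2-t\le\frac23f_2\le\frac23f_i$ for $i=2,3$. Again $y$ is $\beta$-defeated.\qedhere
\end{itemize}
\end{proof}

\noindent\textbf{Remark 1.}
Three voters in a normed space lie in an affine plane, so Claim \ref{clm:expansion} and Corollary \ref{cor:radii} give them a $\frac34$-plurality point. By Theorem \ref{thm:UB}, three voters are therefore not the worst case for the class of normed spaces. In contrast, they are the worst case for the Euclidean plane \cite{ABGH21} and for the class of all metric spaces \cite{FF25,CDO26}.

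\section{Conclusion}

Let $\beta_{\rm lot}$ be the supremum of all $\beta$ for which a $\beta$-plurality lottery exists for every finite electorate in every metric space. Let $\beta_{\rm norm}$ be the infimum of $\beta^*_X$ over all normed spaces $X$. We have proved
\[
\tfrac12<0.5001\le\beta_{\rm lot}\le\beta_{\rm norm}\le\tfrac35 .
\]
Both constants thus lie strictly above the constant for points in general metric spaces, but we have not determined either of them. Our argument examines only two successive challengers, and longer sequences may give a better bound.

\begin{question}
What are the values of $\beta_{\rm lot}$ and $\beta_{\rm norm}$? Are they equal?
\end{question}

\appendix

\section{Proof of Claim \ref{clm:pairs}}\label{app:pairs}

Let $V$ be the electorate before duplication, and let $\sigma$ be a permutation of $V$ maximizing $\sum_vd(v,\sigma(v))$. By duality for the assignment problem, there are reals $a_v,b_v$ such that $a_u+b_v\ge d(u,v)$ for all $u,v$, and $\sum_v(a_v+b_v)=\sum_vd(v,\sigma(v))$. Put $r_v=\frac12(a_v+b_v)$. Since $d$ is symmetric, $r_u+r_v\ge d(u,v)$ for all $u,v$. Taking $u=v$ shows that $r_v\ge0$. Moreover,
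\[
\sum_v\bigl(r_v+r_{\sigma(v)}\bigr)=\sum_v(a_v+b_v)=\sum_vd(v,\sigma(v)),
\]
so $r_v+r_{\sigma(v)}=d(v,\sigma(v))$ for every $v$. Give both copies of $v$ the radius $r_v$, and pair the first copy of $v$ with the second copy of $\sigma(v)$.\qed

\section{Numerical Estimates for Lemma \ref{lem:two}}\label{app:numbers}

For $\beta=0.5001$ and $\rho=1.00126$ we have the following.
\begin{itemize}
\item $\gamma=0.375100005$ and $\gamma(1+\rho)<0.75068$. Hence $2-2\gamma(1+\rho)>0.498$.
\item $2\beta(1+\rho)=2.001660252<2.0017$.
\item $A=\frac{5001}{14999}\in(\frac13,0.334)$ and $B=2.0002\,A\in(\frac23,1)$. Also $A+B<1.00034$, so $(A+B)(1+\rho)<2.00195<2.002$.
\item $\Delta=\frac{1.001460252}{0.4999}<2.00333$.
\item $\gamma(1+\rho)-\beta+\frac\beta2(\rho+\Delta)<0.75068-0.5001+0.25005\cdot3.00459<1.00188$, whereas $(1-\beta)\cdot2.0042=1.00189958$.
\end{itemize}

\section{Proof of Claim \ref{clm:expansion}}\label{app:expansion}

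If some $r_i$ is zero, take $x=x_i$. So assume that all radii are positive.

\paragraph{Dimension $D$.}
By Helly's theorem, it suffices to treat at most $D+1$ points. Let $c=\frac{D-1}{D+1}$. By continuity, there is $t>0$ for which the weights $w_j=\frac12\max\{0,\,t/r_j-c\}$ sum to $1$. Let $J$ be their support, and let $k=|J|\le D+1$. Then $t\sum_{j\in J}1/r_j=2+ck$, and the Cauchy--Schwarz inequality gives $\sum_{j\in J}r_j\ge\frac{k^2t}{2+ck}$. Since $c\ge\frac{k-2}k$, we have $ck^2\ge(k-2)(2+ck)$. Thus $c\sum_{j\in J}r_j\ge(k-2)t$, and
\[
\sum_jw_jr_j=\tfrac12\Bigl(kt-c\sum_{j\in J}r_j\Bigr)\le t .
\]
For $x=\sum_iw_ix_i$ and every $j$, we conclude that
\[
\|x-x_j\|\le\sum_{i\ne j}w_i(r_i+r_j)\le r_j+t-2w_jr_j\le(1+c)r_j=\tfrac{2D}{D+1}\,r_j .
\]

\paragraph{The spaces $L_p$.}
Let $\alpha=\max\{p,\frac p{p-1}\}$. We use the following inequality from \cite{WW75}. For points $x_i\in L_p$, a probability vector $w$, and $\bar x=\sum_iw_ix_i$,
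\[
\sum_iw_i\|x_i-\bar x\|^\alpha\le\tfrac12\sum_{i,j}w_iw_j\|x_i-x_j\|^\alpha .
\]
Since $\|x_i-x_j\|^\alpha\le(r_i+r_j)^\alpha\le2^{\alpha-1}(r_i^\alpha+r_j^\alpha)$, the right-hand side is at most $2^{\alpha-1}\sum_iw_ir_i^\alpha$. Hence for every $w$, the function
\[
\varphi(x,w)=\sum_iw_i\bigl(\|x-x_i\|^\alpha-2^{\alpha-1}r_i^\alpha\bigr)
\]
is nonpositive at some $x$ in the convex hull of the $x_i$. This hull is compact, and $\varphi$ is continuous, convex in $x$, and linear in $w$. By the minimax theorem, a single $x$ works for all $w$. It satisfies $\|x-x_i\|\le2^{1-1/\alpha}r_i$ for all $i$, and $1-\frac1\alpha=\max\{\frac1p,1-\frac1p\}$.\qed

\end{document}
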